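\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\fro}[1]{\left\|#1\right\|_F}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{define}{Definition}[section]

\title{Block Sparse Recovery with Unknown Block Boundaries from a Linear Number of Random Fourier Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A spectrum with $s$ nonzero coefficients out of $n$ can be recovered from $O(s\log n)$ samples taken at independent, uniformly random times. In multiband and audio signals the coefficients form a few clusters of unknown position and length. With Gaussian measurements this structure removes the factor $\log n$. With non-adaptive Fourier samples it is known to give no such gain under the usual $l_2$ error criterion. This paper shows that the gain is nevertheless available for exact recovery. We propose a polynomial time pursuit that recovers any fixed spectrum covered by $K$ intervals of total length $s$ from $O(s+K^2\log^2 n)$ uniformly random samples, with high probability. This is the optimal order $O(s)$ once the average cluster length exceeds $K\log^2 n$. Nothing is assumed about the amplitudes, the relative lengths or the separation of the clusters. Under arbitrary noise the error is proportional to the noise level outside a prescribed small fraction of the observation interval, and no decoder can dispense with such an exceptional set. The analysis replaces the restricted isometry property, which fails at this sampling rate, by a log-determinant bound that holds for random Fourier matrices with arbitrary frequencies.
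\end{abstract}

\section{Introduction}
A founding result of compressed sensing states that an $s$-sparse spectrum of length $n$ can be recovered efficiently from $O(s\log n)$ random time samples \cite{crt}. The same holds when the times are drawn from a continuous interval \cite{rauhut}, \cite[Ch.~12]{fr}, which is the model used here. The signal and the measurements are
\begin{equation}\label{eq:model}
f(t)=\sum_{j=0}^{n-1}x_je^{2\pi \mathrm{i}jt},\qquad y_i=\frac{f(t_i)}{\sqrt m}+w_i,\quad 1\le i\le m,
\end{equation}
where $t_1,\dots,t_m$ are independent and uniform on $[0,1)$. With this scaling, $\|w\|_2$ is the root mean square error of the samples.

The spectra of multiband signals \cite{me} and audio signals \cite{gb} are clustered. Block OMP \cite{ekb} exploits clusters that follow a known partition, but band edges are seldom known. Mukhopadhyay and Chakraborty \cite{mc} therefore proposed the two stage algorithm TSGBOMP. They proved that it succeeds under a restricted isometry property (RIP), a separation between clusters and a bound on the dynamic range, and they examined these conditions for Gaussian matrices. For such matrices, model-based compressed sensing recovers $K$ clusters of total length $s$ from $O(s+K\log(n/K))$ measurements \cite{bcdh,cihb}.

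The motivating applications, however, supply samples as in \eqref{eq:model}. Does the cluster structure reduce the number of these? The closest earlier work points to a negative answer. Cevher, Kapralov, Scarlett and Zandieh \cite{cksz} obtained a reduction for the discrete Fourier transform by choosing the samples adaptively, at a cost that grows with the signal to noise ratio. They also proved that every non-adaptive scheme with an $l_2/l_2$ guarantee needs $\Omega(s\log(n/s))$ samples. Recent algorithms for learning unknown bands also carry logarithmic factors \cite{ccsw}. Sample counts of order $s$ are classical when the acquisition can be designed, as in Prony's method and in multicoset or multichannel sampling \cite{fb,me,xw}, but these methods depend on a regular structure that random times lack. Exhaustive search over the cluster boundaries takes time exponential in $K$.

The following theorem gives a positive answer. To our knowledge it is the first guarantee of order $s$ for independent uniform samples with a running time polynomial in both $n$ and $K$.

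\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $n\ge3$, $1\le K\le s\le n$ and $0<\delta<1$. Let $x\in\C^n$ be any vector whose support is covered by $K$ intervals of total length at most $s$, and let
\begin{equation}\label{eq:m}
m\ge C\left(\delta^{-2}s+\delta^{-4}K^2\log^2n\right).
\end{equation}
With probability at least $1-1/n$, the polynomial time algorithm of Table~\ref{tab:alg} satisfies both statements below.
\begin{enumerate}
\item If $w=0$, it recovers $x$ exactly.
\item For every $w$, its output obeys $|\hat f(t)-f(t)|\le C\delta^{-1}\|w\|_2$ for all $t\in[0,1)$ outside a set of measure at most $\delta$.
\end{enumerate}
\end{thm}

Exact recovery needs $s$ samples even when the support is known. Taking $\delta=1/2$, the order in \eqref{eq:m} is therefore optimal whenever $s/K\ge K\log^2n$.

The contributions are as follows. 1) We propose the shifted subspace block pursuit (SSBP), which turns one measurement vector into many by sliding the spectrum. 2) We prove that it succeeds under an averaged isometry condition, which needs no lower bound on singular values. 3) We verify this condition at constant oversampling, through a log-determinant bound valid for every set of integer frequencies. 4) We show that the exceptional set in Theorem~\ref{thm:main} is unavoidable. 5) We extend the theorem to non-periodic multiband signals and to several dimensions.

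Several ingredients have precedents. Creating snapshots by shifting is the idea of spatial smoothing \cite{swk}. Orthonormalizing a matrix residual is the rank aware step of Davies and Eldar \cite{de}, and Blanchard and Davies \cite{bd} showed that high rank removes the logarithm for Gaussian matrices. The selection rule resembles primal-dual covering algorithms \cite{bye}, and one concentration lemma is adapted from percolation theory \cite{gp}.

\section{Notations}
Logarithms are natural, $H$ denotes the Hermitian conjugate, and $e_j(t)=e^{2\pi\mathrm{i}jt}$. The Frobenius, operator and nuclear norms are $\fro{\cdot}$, $\|\cdot\|$ and $\|\cdot\|_*$. We write $\langle A,B\rangle=\tr A^HB$, and $\sigma_r(A)$ for the $r$th largest singular value. The symbol $|\cdot|$ applied to a set means cardinality or Lebesgue measure.

Let $C_0$ be a sufficiently large absolute constant, and put
\begin{equation}\label{eq:par}
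\eta=10^{-6}\delta,\qquad \kappa=4K,\qquad
L=\left\lceil \frac sK+\frac{C_0K\log^2n}{\eta^2}\right\rceil,\qquad r=\left\lceil\frac{\delta L}{4}\right\rceil .
\end{equation}
Then $\sqrt{\eta L}\le0.002\sqrt r$. For suitable $C$, condition \eqref{eq:m} implies
\begin{equation}\label{eq:m2}
m\ge C_0\eta^{-2}\kappa L .
\end{equation}

Let $n'$ be the least multiple of $L$ with $n'\ge n+L-1$. The set $J=\{0,\dots,n'-1\}$ splits into at most $n$ \emph{windows} of $L$ consecutive indices. The sensing matrix is $\Phi=(e_j(t_i)/\sqrt m)_{i\le m,\,j\in J}$, with unit columns $\phi_j$. After padding $x$ with zeros, $y=\Phi x+w$.

For $T\subseteq J$, $\Phi_T$ is the corresponding column submatrix, $P_T$ is the orthogonal projection onto its range, $P_T^\perp=I-P_T$, and $V_T=\operatorname{span}\{e_j:j\in T\}$. For a matrix $Z$ with rows indexed by $J$, $Z[T]$ is obtained by setting the rows outside $T$ to zero.

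\section{Proposed Algorithm}
Multiplying $f$ by $e_\ell$ slides its spectrum by $\ell$ places, and this can be done on the samples. Define the $m\times L$ matrix $Y=(e_\ell(t_i)y_i)_{i\le m,\,0\le\ell<L}$. Then
\begin{equation}\label{eq:mmv}
Y=\Phi X+N,\qquad \fro N=\sqrt L\,\|w\|_2,
\end{equation}
where column $\ell$ of $X$ is $x$ shifted by $\ell$.

Call a window \emph{true} if it contains a nonzero row of $X$, and let $S$ be the union of the true windows. An interval of length $b$ gives rise to at most $b/L+3$ true windows. Hence there are at most $s/L+3K\le\kappa$ of them, and $|S|\le\kappa L$. Sliding thus produces $L$ signals whose common support has size $O(KL)$. This is the only place where the cluster structure is used.

SSBP builds a set $T$ and projects it out. At constant oversampling $\Phi_T$ may have very small singular values, and we cannot rule out that $P_T^\perp$ nearly annihilates some column outside $T$. The algorithm adds such columns to $T$, as follows.

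Let $m_0=\lceil(1-2\eta)m\rceil$. Define the \emph{leakage} $\mu(j|T)$ as the value of $\E\|P_T\phi_j\|_2^2$ when the sensing matrix is formed from $m_0$ uniform times, again with unit columns. The leakage does not involve the signal. At the start the algorithm simulates $\lceil10n'/\eta^2\rceil$ independent sets of $m_0$ times, and it uses the average $\hat\mu(j|T)$ over these sets as an estimate. The \emph{closure} $\cl(T)$ is obtained by repeatedly adding to $T$ the smallest $j\in J\setminus T$ with $\hat\mu(j|T)>\eta$, until none remains.

\begin{table}[ht]
\caption{The SSBP algorithm}\label{tab:alg}
\hrule\smallskip
\textbf{Input:} times $t_i$, measurements $y$, parameters $n,s,K,\delta$.

\textbf{Initialize:} form $Y$, set $T=\emptyset$, and give every window $W$ the credit $c_W=0$.

\textbf{Repeat} $2\kappa+1$ times:
\begin{enumerate}
\item Put $R=P_T^\perp Y$. If $\sigma_r(R)=0$, leave the loop. Otherwise let $E$ hold the $r$ leading left singular vectors of $R$.
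\item Find $Z\in\C^{n'\times r}$ that minimizes $\fro{E-\Phi Z}$, up to an additive error $\sqrt r/100$, subject to
\[Z[T]=0,\qquad \fro Z\le\sqrt r,\qquad \textstyle\sum_W\fro{Z[W]}\le\sqrt{\kappa r}.\]
If $Z=0$, leave the loop.
\item Put $a_W=\fro{Z[W]}^2$. Let $W^\star$ attain $\theta=\min_{W:a_W>0}(1-c_W)/a_W$. Add $\theta a_W$ to every credit $c_W$.
\item Replace $T$ by $\cl(T\cup W^\star)$.
\end{enumerate}
\textbf{Output:} let $v_r,\dots,v_L$ be the right singular vectors of $P_T^\perp Y$ with indices $r,\dots,L$. Let $q_l=\sum_{\ell<L}(v_l)_\ell e_\ell$, and let $g_l\in V_T$ have coefficient vector $\Phi_T^\dagger Yv_l$. Return
\[\hat f=\textstyle\sum_l\overline{q_l}\,g_l\big/\sum_l|q_l|^2 .\]
\hrule
\end{table}

Step 2 is a convex program solved to a fixed relative accuracy, and a closure makes at most $n'$ insertions. So SSBP uses a number of arithmetic operations and singular value decompositions that is polynomial in $n$, $m$ and $1/\delta$. It does not need the noise level.

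\section{Signal recovery using SSBP}
Let $\cT$ be the family of all sets that can be reached from $\emptyset$ by at most $2\kappa+1$ operations $T\mapsto\cl(T\cup W)$, with arbitrary windows $W$. It contains every set that SSBP visits, it depends only on the simulated times, and
\begin{equation}\label{eq:count}
|\cT|\le n^{2\kappa+2}.
\end{equation}

\subsection{The average isometry property}
For $T\in\cT$, let the columns of $F_T$ be an orthonormal basis of the column space of $X[J\setminus T]$, the part of the signal not yet covered. The matrix $F_T$ has $d_T\le L$ columns and vanishes outside the rows $S\setminus T$.

\begin{define}
The pair $(\Phi,x)$ has the average isometry property (AIP) if, for every $T\in\cT$, the matrix $\Phi_{T\cup S}$ has full column rank and the following hold.
\begin{enumerate}
\item[(A1)] The column space of $P_T^\perp\Phi F_T$ has an orthonormal basis $E_T$ with $\fro{E_T-\Phi F_T}\le4\sqrt{\eta L}$.
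\item[(A2)] For every window $W$, $\fro{(\Phi^H\Phi F_T-F_T)[W]}\le\sqrt{\eta L/\kappa}$.
\item[(A3)] For all $h\in V_{T\cup S}$ and $a>0$, $\ |\{t:\re h(t)>a\}|\le\frac1m|\{i:\re h(t_i)>a\}|+\eta$.
\end{enumerate}
\end{define}

Since (A1) and (A2) use the Frobenius norm, they allow a small fraction of the directions to be distorted badly. This is what separates the AIP from an RIP.

\subsection{Recovery guarantee}
\begin{thm}\label{thm:det}
If $(\Phi,x)$ has the AIP, then both conclusions of Theorem~\ref{thm:main} hold.
\end{thm}
The proof occupies the next two subsections. We write $\epsilon=\|w\|_2$.

\subsection{Condition for identifying true windows}
\begin{lem}\label{lem:step}
Assume the AIP. In any iteration with $\sigma_r(R)>\epsilon/\sqrt\eta$, the matrix $Z$ of Step 2 satisfies $\fro{Z[S]}^2\ge0.9\,r$.
\end{lem}
\begin{proof}
We can write $E=RB$ with $\|B\|=1/\sigma_r(R)$. By \eqref{eq:mmv},
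\[R=P_T^\perp\Phi X[J\setminus T]+P_T^\perp N,\]
and the columns of the first term lie in the span of $E_T$. With $O=E_T^HE$, it follows that
\[\fro{E-E_TO}\le\fro N/\sigma_r(R)\le\sqrt{\eta L}.\]
Put $Z_0=F_TO$. As $\|O\|\le1$, we have $\fro{Z_0}\le\sqrt r$. Also $Z_0$ vanishes on $T$ and outside $\kappa$ windows, so it is feasible in Step 2. By (A1),
\[\fro{E-\Phi Z_0}\le5\sqrt{\eta L}\le0.01\sqrt r,\qquad\text{and hence}\qquad\fro{E-\Phi Z}\le0.02\sqrt r .\]
Since $\fro E^2=r$, this gives $\re\langle\Phi Z_0,\Phi Z\rangle\ge0.96\,r$. By (A2) and the last constraint of Step 2,
\[
|\langle\Phi Z_0,\Phi Z\rangle-\langle Z_0,Z\rangle|
\le\sum_W\fro{(\Phi^H\Phi F_T-F_T)[W]}\fro{Z[W]}\le\sqrt{\eta Lr}\le0.002\,r .
\]
Therefore $0.95\,r\le\re\langle Z_0,Z\rangle\le\sqrt r\,\fro{Z[S]}$, which proves the claim.
\end{proof}

The sizes of the entries of $x$ play no part in this proof, because Step 1 discards the singular values of the residual. This is why no condition on the dynamic range appears.

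\subsection{Condition for overall success}
We first claim that the final set $T$ satisfies
\begin{equation}\label{eq:end}
\sigma_r(P_T^\perp Y)\le\epsilon/\sqrt\eta .
\end{equation}
Suppose not. The left side does not increase as $T$ grows, so Lemma~\ref{lem:step} applies in every iteration. The loop is then never left early, and in each iteration more than half of the new credit goes to true windows. No credit exceeds $1$, so the total credit is at most $2\kappa$. On the other hand, each selected window has credit $1$, and it cannot be selected again because $Z[T]=0$. The total is thus at least $2\kappa+1$, a contradiction.

Now put $h_l=q_lf-g_l$ for $r\le l\le L$. The polynomial $q_lf$ has coefficient vector $Xv_l$. Hence $h_l\in V_{T\cup S}$, and its vector of scaled samples is
\[\Phi Xv_l-P_TYv_l=P_T^\perp Yv_l-Nv_l .\]
By \eqref{eq:mmv} and \eqref{eq:end}, the function $U=\sum_l|h_l|^2$ satisfies
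\begin{equation}\label{eq:U}
\frac1m\sum_iU(t_i)\le\frac{4L\epsilon^2}{\eta}.
\end{equation}
If $\epsilon=0$, every $h_l$ vanishes identically, since $\Phi_{T\cup S}$ has full column rank. Then $\hat f=f$, and $x$ is read off from the polynomial quotient $g_L/q_L$.

Let $\epsilon>0$ and $a^2=400L\epsilon^2/(\eta\delta)$. Apply (A3) to $h=\sum_l\gamma_lh_l$, where the real and imaginary parts of the $\gamma_l$ are independent standard normal variables, and average over $\gamma$. For fixed $t$, $\re h(t)$ is centered normal with variance $U(t)$. It exceeds $a$ with probability at most $U(t)/a^2$, and with probability at least $1/7$ if $U(t)\ge a^2$. Using \eqref{eq:U},
\[|\{U\ge a^2\}|\le7(\delta/100+\eta)\le\delta/2 .\]
Next, since the $v_l$ are orthonormal, the function $Q=\sum_l|q_l|^2$ is at most $L$ and has mean $L-r+1\ge(1-\delta/4)L$. So $|\{Q<L/2\}|\le\delta/2$. Outside these two sets, the Cauchy--Schwarz inequality gives
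\[|\hat f-f|^2=\frac{|\sum_l\overline{q_l}h_l|^2}{Q^2}\le\frac UQ\le\frac{800\,\epsilon^2}{\eta\delta}.\]
As $\eta=10^{-6}\delta$, Theorem~\ref{thm:det} follows. \hfill$\square$

\section{Random Matrices}
The next theorem and Theorem~\ref{thm:det} together prove Theorem~\ref{thm:main}.

\begin{thm}\label{thm:rand}
For every fixed $x$ as in Theorem~\ref{thm:main} and every $m$ satisfying \eqref{eq:m2}, the pair $(\Phi,x)$ has the AIP with probability at least $1-1/n$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:rand}.
\end{proof}

The benefit of sliding can be seen from a simple comparison. A single signal may be a pulse whose peak power is $s$ times its mean power, and then few samples see it. The combined power of $L$ orthonormal functions in $V_S$ never exceeds $4K$ times its mean.

Two lemmas are needed to handle the projections. The first keeps the closures small. The extreme singular values of random Fourier matrices are known to degenerate when the aspect ratio is fixed, already for consecutive frequencies (see, e.g., \cite{tw}). Their geometric mean, by contrast, is close to one at large constant oversampling, whatever the frequencies are.

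\begin{lem}[Log-determinant bound]\label{lem:det}
Let $A$ be any set of $k$ integers, let $m\ge4k$, and let $\Psi=(e_j(t_i)/\sqrt m)_{i\le m,\,j\in A}$ with independent uniform $t_i$. Then
\[\frac1k\,\E\log\det\Psi^H\Psi\ \ge\ -\frac{2k}{m}\left(4+\log\frac mk\right).\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:det}.
\end{proof}

The second lemma turns an expectation into a tail bound whose exponent does not deteriorate with the number of samples. It is a Poisson form of an inequality of Grimmett and Piza \cite{gp}.

\begin{lem}\label{lem:spr}
Let $\psi$ be a bounded measurable function of finite point configurations in $[0,1)$, such that adding a point increases $\psi$ by an amount in $[0,1]$. Let $\Pi_\lambda$ be a Poisson process of intensity $\lambda$. For $0<\lambda<\lambda'$ and $v>0$,
\[\Pp\big(\psi(\Pi_{\lambda'})\le\E\psi(\Pi_\lambda)-v\big)\le(\lambda/\lambda')^v .\]
\end{lem}
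\begin{proof}
See Appendix~\ref{app:spr}.
\end{proof}

\section{Limits and extensions}
\subsection{The exceptional set cannot be removed}
The following is the counterpart, in the model \eqref{eq:model}, of the lower bound in \cite{cksz}. The use of pulses in its proof comes from that paper.

\begin{prop}\label{prop:low}
Let $s=Kb$, $n\ge256s$ and $A\ge1$. Suppose that a decoder has the following property for every $x$ supported on $K$ intervals of length $b$: with probability at least $3/4$ over the times, its output satisfies $\|\hat f-f\|_{L^2}\le A\|w\|_2$ for all $w$. Then, with an absolute constant $c>0$,
\[m\ge\frac{c\,s\log(n/s)}{A^2\log(13A)} .\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:low}.
\end{proof}

If $\Phi$ has an RIP with constant $\delta_0<1$ on differences of two such vectors, least squares over the model is a decoder with $A=2/\sqrt{1-\delta_0}$. That RIP therefore requires order $s\log(n/s)$ samples, and Theorem~\ref{thm:main} could not have been derived from it.

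\subsection{Non-periodic signals and several dimensions}
\begin{cor}
Let $n,s,K$ be as in Theorem~\ref{thm:main} and $0<\delta<1/3$. Let $g(t)=\int e^{2\pi\mathrm{i}\xi t}\,d\nu(\xi)$, where $\nu$ is a complex measure of total variation $\|\nu\|$, carried by $K$ unknown real intervals in $[0,n]$ of total length at most $s$. Suppose that $g$ is observed at $m\ge C_\delta(s+K^2\log^2n)$ independent uniform times in $[0,1)$, with root mean square error $\epsilon$. With probability at least $1-1/n$, a polynomial time algorithm estimates $g$ with error at most $C\delta^{-1}(\epsilon+e^{-\delta s/K}\|\nu\|)$ outside a subset of $[0,1)$ of measure at most $3\delta$.
\end{cor}
\begin{proof}
Put $b=\lceil s/K+1/\delta\rceil$ and $p=\lfloor\delta b\rfloor\ge\max(1,\delta s/K)$. Let $\omega$ be the convolution of the indicator of $[\delta/2,1-\delta/2]$ with $p$ centered uniform densities of width $\delta/p$. Then $0\le\omega\le1$, $\omega=1$ on $[\delta,1-\delta]$, and $\omega=0$ outside $[0,1]$. Its Fourier transform is at most $(\pi|\xi|)^{-1}(b/(\pi|\xi|))^p$ in modulus.

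The Fourier coefficients of $\omega g$ at integers farther than $b$ from the bands therefore have moduli summing to at most $2\pi^{-p}\|\nu\|$. Treat them as noise. The remaining integers lie in $[-b,n+b]$ and are covered by $K$ intervals of total length at most $s+K(2b+1)$. Apply Theorem~\ref{thm:main} to the samples of $e_b\,\omega g$.
\end{proof}

\begin{cor}
Fix $D\ge1$. Both conclusions of Theorem~\ref{thm:main} hold for spectra in $\{0,\dots,n-1\}^D$ covered by $K$ cubes of side $b$, sampled at $m\ge C_{D,\delta}(Kb^D+K^2\log^2n)$ independent uniform points of $[0,1)^D$.
\end{cor}
\begin{proof}
Replace $n$ by $n^D$ and put $\kappa=3^DK$. Take the windows and the set of shifts to be cubes of a common side, chosen as the least one that is at least $b$ and gives volume $L\ge C_0\eta^{-2}\kappa\log^2(n^D)$. There are then at most $\kappa$ true windows. In Lemma~\ref{lem:det}, order the frequencies lexicographically and apply Jensen's formula one variable at a time. No other step uses the dimension.
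\end{proof}

\subsection{What remains open}
The term $K^2\log^2n$ comes from a union bound over $\cT$. We do not know whether it can be lowered to the Gaussian order $K\log n$. Lemma~\ref{lem:det} uses continuously distributed times, so random rows of the discrete Fourier transform are not covered. Finally, the constants are large and the algorithm is analyzed in exact arithmetic. No claim is made about its performance at small sizes.

\appendices
\section{Proof of Lemma~\ref{lem:det}}\label{app:det}
Let $a_1<\dots<a_k$ be the elements of $A$. Let $G_l(i)$ be the unnormalized Gram matrix of $e_{a_1},\dots,e_{a_l}$ on the points $t_1,\dots,t_i$, with $\det G_0(i)=1$. For $i\ge l$, $\det G_l(i)$ is a nonzero trigonometric polynomial in the times. It is therefore positive almost surely, and its logarithm is integrable. Put $\tau_l(i)=\E\log\det G_l(i)$. Hadamard's inequality gives $\tau_l(i)\le l\log i$.

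\subsection{A recursive inequality}
Fix $l\ge1$. For $i\ge l-1$, let $h_i$ minimize $\sum_{u\le i}|h(t_u)|^2$ over $h\in e_{a_l}+\operatorname{span}\{e_{a_1},\dots,e_{a_{l-1}}\}$. The minimum equals $\pi_i=\det G_l(i)/\det G_{l-1}(i)$. The recursive least squares update and the matrix determinant lemma give
\[\pi_{i+1}-\pi_i=|h_i(t_{i+1})|^2\,\frac{\det G_{l-1}(i)}{\det G_{l-1}(i+1)} .\]
The highest frequency of $h_i$ has coefficient $1$, so Jensen's formula yields $\int_0^1\log|h_i(t)|\,dt\ge0$. Since $t_{i+1}$ is independent of $h_i$,
\[\E\log(\pi_{i+1}-\pi_i)\ge\tau_{l-1}(i)-\tau_{l-1}(i+1).\]
The logarithm here is integrable because $h_i(t_{i+1})$ is a ratio of nonzero trigonometric polynomials.

Let $l-1\le a<u$, and let $p_a,\dots,p_{u-1}$ be positive weights with sum $1$. By concavity, $\log\pi_u\ge\sum_ip_i\log((\pi_{i+1}-\pi_i)/p_i)$. Hence
\begin{equation}\label{eq:rec}
\tau_l(u)\ge\tau_{l-1}(u)+\sum_{i=a}^{u-1}p_i\big[\tau_{l-1}(i)-\tau_{l-1}(i+1)-\log p_i\big].
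\end{equation}
If the weights are nondecreasing, every value of $\tau_{l-1}$ has a nonnegative total coefficient on the right. We may then replace $\tau_{l-1}$ by any lower bound.

\subsection{Oversampling by two}
We claim that for $2l\le u\le2k$,
\[\tau_l(u)\ge\beta_l(u):=\log\frac{u!}{(u-2l)!}-l\log(4k).\]
This is trivial for $l=0$. For the induction step use \eqref{eq:rec} with $a=2l-2$ and $p_i=(i-2l+3)/\Xi$, where $\Xi=(u-2l+2)(u-2l+3)/2$. Since
\[\beta_{l-1}(i)-\beta_{l-1}(i+1)=\log\frac{i-2l+3}{i+1}\ge\log\frac{p_i\Xi}{2k},\]
we obtain $\tau_l(u)\ge\beta_{l-1}(u)+\log(\Xi/(2k))\ge\beta_l(u)$. As $(2k)!/(2k-2l)!\ge(2k/e)^{2l}$, the claim gives
\begin{equation}\label{eq:two}
\tau_l(2k)\ge l(\log k-2),\qquad 0\le l\le k .
\end{equation}

\subsection{Larger oversampling}
Use \eqref{eq:rec} with $a=2k$, $u=m$ and equal weights. By \eqref{eq:two}, Hadamard's inequality and $m-2k\ge m/2$,
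\[
\tau_l(m)-\tau_{l-1}(m)\ge\log(m-2k)-\frac{\tau_{l-1}(m)-\tau_{l-1}(2k)}{m-2k}
\ge\log m-\frac{4k}m-\frac{2k}m\left(2+\log\frac mk\right).
\]
Summing over $l=1,\dots,k$ proves the lemma. \hfill$\square$

\section{Proof of Lemma~\ref{lem:spr}}\label{app:spr}
Let $\mathcal D$ be the event $\psi\le\E\psi(\Pi_\lambda)-v$, let $p(u)$ be its probability at intensity $u$, and let $M$ be the number of points. Differentiating the Poisson weights gives $up'(u)=\operatorname{Cov}(M,1_{\mathcal D})$. The function $M-\psi$ is increasing and $1_{\mathcal D}$ is decreasing. Their covariance is thus at most zero, by the Harris--FKG inequality for Poisson processes \cite[Thm.~20.4]{lp}. For $u\ge\lambda$ we have $\E\psi(\Pi_u)\ge\E\psi(\Pi_\lambda)$, and so
\[up'(u)\le\operatorname{Cov}(\psi,1_{\mathcal D})\le-v\,p(u).\]
Hence $u^vp(u)$ is nonincreasing on $[\lambda,\lambda']$, which gives the bound. \hfill$\square$

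\section{Proof of Theorem~\ref{thm:rand}}\label{app:rand}
\subsection{The closures are small}
By Hoeffding's inequality and a union bound over the $n'2^{n'}$ pairs $(j,T)$, with probability at least $1-1/(2n)$ we have $|\hat\mu-\mu|\le\eta/2$ for all pairs. Fix simulated times with this property. The family $\cT$ and the matrices $F_T$ are now deterministic. Every index inserted by a closure has leakage above $\eta/2$ at the moment of insertion, and
\begin{equation}\label{eq:leak}
\mu(j|T)\le2\eta\qquad(T\in\cT,\ j\in J\setminus T).
\end{equation}

We claim that $|T|<k:=6\kappa L$ for all $T\in\cT$. Otherwise let $j_1,\dots,j_k$ be the first $k$ indices inserted. At most $(2\kappa+1)L\le k/2$ of them come from selected windows, and the others come from closures. Let $\Psi$ be the matrix with these frequencies on $m_0$ uniform times. By Gram--Schmidt and $\log(1-z)\le-z$,
\[\E\log\det\Psi^H\Psi\le-\sum_{l\le k}\mu(j_l|\{j_1,\dots,j_{l-1}\})\le-\eta k/4 .\]
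Put $\rho=k/m_0\le12\eta^2/C_0$. Lemma~\ref{lem:det} bounds the left side below by $-2k\rho(4+\log(1/\rho))\ge-10k\sqrt\rho$. For large $C_0$ this is a contradiction.

Thus $|T\cup S|\le7\kappa L\le m$, and $\Phi_{T\cup S}$ has full column rank almost surely.

\subsection{Condition (A1)}
Fix $T\in\cT$ and write $F=F_T$, $d=d_T$. We may assume $d\ge1$. The row vector $F(t)=(e_j(t))_{j\in J}F$ satisfies
\begin{equation}\label{eq:F}
\|F(t)\|_2^2\le|S|\le\kappa L,\qquad\int_0^1F(t)^HF(t)\,dt=I .
\end{equation}
Bernstein's inequality and \eqref{eq:m2} give
\begin{equation}\label{eq:bern}
\Pp\left(\fro{\Phi F}^2>d+\eta L\right)\le e^{-\eta^2m/(3\kappa)}\le e^{-L}.
\end{equation}

For a finite configuration $\Omega$, define a positive semidefinite $d\times d$ matrix $\Sigma(\Omega)$ by
\[v^H\Sigma(\Omega)v=\min_{g\in V_T}\frac1m\sum_{t\in\Omega}|F(t)v-g(t)|^2 .\]
Let $\psi(\Omega)=\sum_l\min(\lambda_l,1)$, where the $\lambda_l$ are its eigenvalues. Adding a point cannot decrease the quadratic form. Choose the minimizer $g$ linearly in $v$. The form is then unchanged for those $v$ whose residual vanishes at the new point, and these form a subspace of codimension at most one. So $\Sigma$ increases by a matrix of rank at most one. By interlacing, $\psi$ satisfies the hypothesis of Lemma~\ref{lem:spr}.

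For $m_0$ uniform times, write $\Sigma=(m_0/m)(\Gamma-\Delta)$. Here $\Gamma=F^H\Phi^H\Phi F$ and $\Delta=F^H\Phi^HP_T\Phi F$ are formed from the sensing matrix on those times. By \eqref{eq:F}, $\E\fro{\Gamma-I}^2\le\kappa Ld/m_0$, and so $\E\|\Gamma-I\|_*\le\eta d$.

Translating all times by $\tau$ modulo $1$ preserves their law, multiplies $\phi_j$ by $e_j(\tau)$, and leaves $P_T$ unchanged. Consequently $\E\,\phi_j^HP_T\phi_{j'}=0$ for $j\ne j'$. By \eqref{eq:leak},
\[\E\tr\Delta=\sum_{j\notin T}\mu(j|T)\fro{F[\{j\}]}^2\le2\eta d .\]
Since $\psi\ge(1-2\eta)(d-\|\Gamma-I\|_*-\tr\Delta)$, its mean on $m_0$ times is at least $(1-5\eta)d$.

Let $\lambda=(1-\eta)m$. By Chebyshev's inequality, $\Pi_\lambda$ has fewer than $m_0$ points with probability at most $1/(\eta^2m)\le\eta$. Hence $\E\psi(\Pi_\lambda)\ge d-6\eta L$. Apply Lemma~\ref{lem:spr} with $\lambda'=m$ and $v=\eta L$. The process $\Pi_m$ has at most $m$ points with probability at least $1/2$, and $\psi$ is monotone. Therefore
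\begin{equation}\label{eq:psi}
\Pp\big(\psi(t_1,\dots,t_m)\le d-7\eta L\big)\le2e^{-\eta^2L}.
\end{equation}

On the actual times, $\Sigma=(P_T^\perp\Phi F)^HP_T^\perp\Phi F$ is invertible almost surely. Take $E_T=P_T^\perp\Phi F\Sigma^{-1/2}$. Then $\langle E_T,\Phi F\rangle=\tr\Sigma^{1/2}\ge\psi$. Outside the events in \eqref{eq:bern} and \eqref{eq:psi},
\[\fro{E_T-\Phi F}^2\le d+(d+\eta L)-2(d-7\eta L)=15\eta L,\]
which gives (A1).

\subsection{Condition (A2)}
Let $a^2=\eta L/\kappa$. For each pair $(T,W)$, the matrix $\Phi_W^H\Phi F_T$ is a sum of $m$ independent terms, and its mean consists of the rows $W$ of $F_T$. By \eqref{eq:F}, its mean square deviation is at most $L^2/m\le a^2/C_0$. It thus deviates by more than $a/2$ with probability at most $1/2$. Symmetrization with an independent copy of the times gives
\begin{equation}\label{eq:sym}
\Pp(\text{(A2) fails})\le4\,\Pp\left(\max_{T,W}\fro{\Phi_W^H\operatorname{diag}(\varepsilon)\Phi F_T}>a/4\right),
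\end{equation}
where $\varepsilon$ is an independent vector of uniform random signs.

The matrix $\Phi_S^H\Phi_S$ has mean $I$ and is a sum of independent positive semidefinite matrices of norm at most $1$. The matrix Chernoff bound \cite{tropp} gives $\Pp(\|\Phi_S\|^2\ge\Lambda)\le|S|(e/\Lambda)^\Lambda$. For $\Lambda=8\log(n\kappa L)$ this is at most $n^{-8}$.

Condition on times for which $\|\Phi_S\|^2\le\Lambda$ and $\fro{\Phi F_T}^2\le2L$ for all $T\in\cT$. Each row of $\Phi_W$ has squared norm $L/m$. As a function of $\varepsilon$, the norm in \eqref{eq:sym} therefore has second moment at most $2L^2/m$, and hence median at most $a/8$. It is convex, with Lipschitz constant at most $\sigma=\sqrt{L\Lambda/m}$. By Talagrand's inequality for Rademacher sums \cite[Thm.~4.7]{lt}, it exceeds its median by $z$ with probability at most $2e^{-z^2/(8\sigma^2)}$. It thus exceeds $a/4$ with probability at most
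\begin{equation}\label{eq:tal}
2\exp\left(-\frac{\eta m}{512\kappa\Lambda}\right)\le2\exp\left(-\frac{C_0L}{512\Lambda}\right)\le2e^{-cC_0K\log n},
\end{equation}
with $c>0$ absolute. The last step holds because $L/\log(n\kappa L)$ increases with $L$, and is at least $(K\log n)/7$ already at $L=K\log^2n$.

\subsection{Condition (A3) and the union bound}
For fixed $T$, the functions $\re h-a$ lie in a real vector space of dimension at most $15\kappa L$. Their positivity sets thus have VC dimension at most $15\kappa L$. The largest difference between empirical and Lebesgue measure over these sets has mean $O(\sqrt{\kappa L/m})$ \cite[Thm.~8.3.23]{ver}, which is at most $\eta/2$ for large $C_0$. By the bounded differences inequality, (A3) fails for this $T$ with probability at most $e^{-\eta^2m/2}$.

Now sum this bound, \eqref{eq:bern} and \eqref{eq:psi} over $\cT$, and sum \eqref{eq:tal} over all pairs $(T,W)$. By \eqref{eq:count}, each sum has at most $n^{11K}$ terms. By \eqref{eq:par} and \eqref{eq:m2}, each term is at most $2n^{-cC_0K}$. Taking \eqref{eq:sym} and the matrix Chernoff bound into account, the total failure probability is below $1/(2n)$ for large $C_0$. Adding the failure probability of the simulation completes the proof. \hfill$\square$

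\section{Proof of Proposition~\ref{prop:low}}\label{app:low}
Let $n_0=\lfloor n/b\rfloor\ge256K$. There is a family $\mathcal B$ of $K$-element subsets of $\{0,\dots,n_0-1\}$, with pairwise intersections smaller than $K/2$, such that $|\mathcal B|\ge(n_0/(4K))^{K/2}$ \cite[Lemma~10.12]{fr}. For $B\in\mathcal B$ put
\[f_B(t)=\Big(b^{-1/2}\sum_{0\le\ell<b}e_\ell(t)\Big)\Big(K^{-1/2}\sum_{j\in B}e_{bj}(t)\Big).\]
These signals belong to the model, have unit $L^2$ norm, and are at mutual distances greater than $1$.

Represent times in $[-1/2,1/2)$, and let $u=\lceil128A^2\rceil$ and $I_0=\{t:|t|\le u/b\}$. The first factor of $f_B$ has squared modulus at most $1/(4bt^2)$. The second has period $1/b$ and mean square $1$. So the energy of $f_B$ outside $I_0$ is at most $\frac12\sum_{i\ge u}i^{-2}\le1/u$.

By Markov's inequality, each of the following has probability at least $7/8$:
\begin{enumerate}
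\item the number $M$ of times in $I_0$ is at most $16um/b$;
\item the scaled sample vector of $f_B$ has norm at most $3$;
\item its part outside $I_0$ has norm at most $1/(4A)$.
\end{enumerate}
Hence there is a realization of the times for which these three statements and the guarantee of the decoder hold for at least $3|\mathcal B|/8$ sets $B$.

Suppose that, for two of these sets, the parts of the sample vectors inside $I_0$ are within $1/(2A)$ of each other. Their midpoint, extended by zeros, is within $1/(2A)$ of both full sample vectors. On this input the decoder returns a function within $1/2$ of both signals, which is impossible.

The inside parts therefore form a $1/(2A)$-separated subset of a ball of radius $3$ in $\C^M$. Comparing volumes,
\[\tfrac38\,(n_0/(4K))^{K/2}\le(13A)^{2M}\le(13A)^{32um/b}.\]
Taking logarithms and using $n_0\ge256K$ gives the result. \hfill$\square$

\end{document}
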